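\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{Recovery of Nonlinear Advection-Diffusion Processes in Analytic Periodic Media from One Localized Release}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of the flux, diffusivity and reaction in a scalar quasilinear parabolic equation from a single solution, in any space dimension $d$. The three processes may depend on both position and state. They are assumed to be real-analytic, to be periodic in space, and to admit the zero solution. We prove that every bounded nonnegative solution starting from a localized release determines the flux, the reaction and a scalar diffusivity within this class. The solution may be observed on any open set of space-time, its initial state need not be known, and no genericity is assumed. A diffusion tensor is also determined if $d\le2$, if the tensor is constant at zero state, or if the release has a polyhedral corner. When only a velocity field and a scalar diffusivity are unknown, the true analytic pair is unique among all locally integrable pairs. In that case a Fourier version of the Galerkin algorithm of Chen, Wu and Xiu converges exponentially, with an error proportional to the noise level up to a logarithmic factor.
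\end{abstract}

\section{Introduction}\label{sec:intro}

Many methods for learning a partial differential equation (PDE) from data evaluate a dictionary of candidate terms on an observed solution and then solve a regression problem, in strong form \cite{Rudy,Schaeffer} or in weak form \cite{MB}. The result is meaningful only if the solution determines the equation. This is a serious restriction when the unknowns are functions and only one trajectory is available.

Chen, Wu and Xiu \cite{CWX} studied this question for the velocity and diffusivity fields of an advection-diffusion equation. For a linear flux in one dimension, they proved uniqueness whenever the solution is nowhere locally a sum of two separable functions. They also introduced a Galerkin recovery algorithm and observed exponential convergence in their tests. They left the multi-dimensional analysis open, and their Burgers example lies outside their theory.

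The multi-dimensional results closest to ours concern generic data. He, Zhao and Zhong \cite{HZZ} study identification from one trajectory with random initial data. Yu and Li \cite{YL} show that a comeager set of initial densities identifies a given Fokker--Planck equation. Boull\'e, Halikias, Otto and Townsend \cite{BHOT} show that, for analytic systems, either no input identifies the system or almost every input does. For known diffusion, drifts are recovered in \cite{BY,NM} under genericity or rank hypotheses. The exceptional data in these results may depend on the unknown equation, so they do not say whether a particular experiment will succeed. Guan et al.\ \cite{Guan} give a complete criterion, but for gradient drifts and constant diffusivity. Nonlinear terms have been recovered from several solutions \cite{CGHR,KR} or from boundary maps \cite{FKU}.

The contribution of this paper is a condition on the experiment alone that works for every analytic periodic medium. The condition is that the initial state be a \emph{localized release}: it is bounded and nonnegative, and its support has an isolated piece that does not wrap around the periodic cell. For such data we prove the following.
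\begin{itemize}
\item In every dimension, one solution observed on any open set determines the flux $f(x,u)$, the scalar diffusivity $\kappa(x,u)$ and the reaction $r(x,u)$, among analytic periodic laws that admit the zero solution. The same holds for a diffusion tensor if $d\le2$, if the tensor is constant at $u=0$, or if the release has a corner (Theorem \ref{thm:main}).
\item The corresponding regression dictionaries have full rank at almost every point (Theorem \ref{thm:rank}). For the equation of \cite{CWX} with analytic true coefficients and flux, this gives local uniqueness among integrable coefficients (Theorem \ref{thm:rough}) and convergence of the Galerkin algorithm (Theorem \ref{thm:galerkin}).
\end{itemize}
For a linear equation and a point release, smooth coefficients suffice if $d\le2$ or the diffusion tensor is constant (Theorem \ref{thm:smooth}).

The mechanism is topological. On $\R^d$ a radial release cannot detect a rigid rotation, however long it is observed. In a periodic medium, each point is reached by geodesics from all lattice translates of the release. We show that an undetected velocity must be orthogonal to all of these directions of arrival, and that a degree argument makes this impossible.

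Several ingredients are classical. The short-time formula is due to Varadhan \cite{Var}, and Magnanini and Sakaguchi \cite{MS} used a nonlinear version of it in overdetermined problems. We prove the version we need. Degree-one maps built from distance functions appear in the work of Gromov \cite{Gromov} and of Burago and Ivanov \cite{BI}. Recovery of coefficients from a nonvanishing determinant is standard; see \cite{BU,HZZ,YL}. What is new, to our knowledge, is that a localized release always makes this determinant nontrivial in the setting above.

Section \ref{sec:setup} states the problem and Section \ref{sec:analysis} contains the uniqueness analysis. Section \ref{sec:methods} treats the Galerkin algorithm. Section \ref{sec:examples} gives examples showing the role of the hypotheses.

\section{Problem Setup}\label{sec:setup}

Let $D=\R^d/\Z^d$ with $d\ge1$. We identify functions on $D$ with periodic functions on $\R^d$. Let $0<T<\infty$, and let $I$ be an open interval containing $0$. We consider
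\begin{equation}\label{eq:law}
u_t+\nabla\cdot\big(f(x,u)\big)-\nabla\cdot\big(A(x,u)\nabla u\big)=r(x,u)\quad\text{in }(0,T)\times D.
\end{equation}
A \emph{law} is a triple $(f,A,r)$ of real-analytic functions of $(x,v)\in D\times I$, where $f$ is a vector, $A$ is a symmetric positive definite matrix, $r$ is a scalar, and
\[
f(x,0)=0,\qquad r(x,0)=0.
\]
The first condition is a normalization, since adding $f_0(x)$ to $f$ and $\nabla\cdot f_0$ to $r$ does not change the equation. The second then says that $u=0$ is a solution. The equation of \cite{CWX} is the special case
\begin{equation}\label{eq:cwx}
u_t+\nabla\cdot(\alpha(x)F(u))-\nabla\cdot(\kappa(x)\nabla u)=0 .
\end{equation}
When we refer to \eqref{eq:cwx}, the true $\alpha$, $\kappa>0$ and $F$ are analytic, $F(0)=0$, and $F\not\equiv0$.

By a \emph{solution} we mean a smooth solution of \eqref{eq:law} with values in a compact subset of $I\cap[0,\infty)$, such that $u(t,\cdot)\to u_0$ in $L^2(D)$ as $t\to0$. Let $K\subset\R^d$ be the essential support of the periodic function $u_0$.

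\begin{definition}
A \emph{spot} is a nonempty compact set $K_0\subset K$ at positive distance from $K\setminus K_0$. The state $u_0$ is a \emph{localized release} if it has a spot. A spot \emph{has a corner} if, near one of its points $y$, it coincides with $\{x:q_i\cdot(x-y)\le0,\ 1\le i\le d\}$ for some basis $q_1,\dots,q_d$ of $\R^d$.
\end{definition}

Every bounded $u_0\ge0$, $u_0\not\equiv0$, supported in the interior of the unit cell is a localized release. The spot may have any shape, and $u_0$ is unrestricted away from it. Throughout Sections \ref{sec:analysis} and \ref{sec:methods}, except in Section \ref{sec:smooth}, $u$ is a solution whose initial state has a spot $K_0$.

We use three standard facts.

\emph{Analyticity.} The solution is real-analytic on $(0,T)\times D$. This follows from the parameter method \cite{Ang,EPS}: for $t_0>0$, the function $u(t_0+\lambda t,x+t\mu)$ solves a parabolic Cauchy problem on $D$ that depends analytically on $(\lambda,\mu)$ near $(1,0)$, and the implicit function theorem applies.

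\emph{Gaussian bounds.} The function $u$ is a finite-energy solution of a linear uniformly parabolic equation in divergence form, with the bounded coefficients $A(x,u)$, $f(x,u)/u$ and $r(x,u)/u$. Aronson's bounds \cite{Aronson} therefore give, for $0<t<T$,
\begin{equation}\label{eq:gauss}
\frac{1}{Ct^{d/2}}\int_{\R^d}e^{-C|x-y|^2/t}u_0(y)\,dy\le u(t,x)\le\frac{C}{t^{d/2}}\int_{\R^d}e^{-|x-y|^2/(Ct)}u_0(y)\,dy .
\end{equation}
In particular $u>0$ for $t>0$.

\emph{Gradient bounds.} Outside $K$, the extension of $u$ by zero to $t\le0$ is a bounded weak solution. By interior regularity \cite{LSU}, $\nabla u$ is bounded on $(0,T/2]\times Z$ for every compact $Z\subset\R^d\setminus K$.

\section{Uniqueness Analysis}\label{sec:analysis}

Put $A_0(x)=A(x,0)$ and equip $\R^d$ with the periodic analytic Riemannian metric $A_0^{-1}$. Let $\rho$ be its distance and $\rho_0>0$ its injectivity radius. A covector $\eta$ at $x$ has length $|\eta|_x=(\eta^\top A_0(x)\eta)^{1/2}$. The covector of a geodesic $\gamma$ is $A_0(\gamma)^{-1}\dot\gamma$. The symbol $\nabla$ always denotes the vector of partial derivatives. Set
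\[
S(x)=\rho(x,K_0),\qquad x\in\R^d .
\]
This function is Lipschitz and tends to infinity with $|x|$; it is not periodic. If $S$ is differentiable at $x\notin K_0$, then $\nabla S(x)$ is the final covector of any shortest unit-speed geodesic from $K_0$ to $x$.

\subsection{Short-time behavior}

\begin{lemma}\label{lem:var}
For every compact $Z\subset\R^d\setminus K$,
\begin{equation}\label{eq:upper}
\limsup_{t\to0}\ \sup_{x\in Z}\big(4t\log u(t,x)+\rho(x,K)^2\big)\le0 .
\end{equation}
If $0<\rho(x,K)<\rho_0$, then $4t\log u(t,x)\to-\rho(x,K)^2$ as $t\to0$.
\end{lemma}

\begin{proof}
Write \eqref{eq:law} as $\mathcal Hu=0$, where
\[
\mathcal H=\partial_t-a:\nabla^2-b\cdot\nabla-c_0,\qquad a(t,x)=A(x,u(t,x)).
\]
On a compact set disjoint from $K$ and for $t\le T/2$, the coefficients $b$ and $c_0$ are bounded, and \eqref{eq:gauss} gives
\begin{equation}\label{eq:small}
u\le Ce^{-c/t},\qquad |a-A_0|\le Ct .
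\end{equation}

\emph{Upper bound.} Fix a small $\epsilon>0$. By mollification there is a smooth periodic $\sigma$ with $|\nabla\sigma|_x\le1-\epsilon$ and
\[
-2\epsilon\le\sigma-(1-2\epsilon)\rho(\cdot,K)\le-\epsilon .
\]
The closure of $\Omega=\{\sigma>0\}$ in $D$ is compact and misses $K$. The function $V=\|u\|_\infty e^{\lambda^2t-\lambda\sigma}$ satisfies, for $\lambda\ge1$,
\[
\mathcal HV=\big[\lambda^2(1-a\nabla\sigma\cdot\nabla\sigma)+O(\lambda)\big]V\quad\text{in }\Omega .
\]
By \eqref{eq:small}, this is nonnegative for $t\le t_\epsilon$ and $\lambda\ge\lambda_\epsilon$. Since $V\ge u$ on the parabolic boundary, $u\le V$ in $(0,t_\epsilon]\times\Omega$. If $\epsilon$ is small, then $\sigma$ has a positive minimum on $Z$. For $x\in Z$ and small $t$ we may thus take $\lambda=\sigma(x)/(2t)$, which gives $u(t,x)\le\|u\|_\infty e^{-\sigma(x)^2/(4t)}$. Letting $\epsilon\to0$ proves \eqref{eq:upper}.

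\emph{Lower bound.} Let $R=\rho(x,K)\in(0,\rho_0)$ and let $y\in K$ be a point nearest to $x$. Use geodesic polar coordinates $(s,\omega)$ about $y$, with $\omega\in\R^{d-1}$ and $x=(R,0)$. By the Gauss lemma, $A_0\nabla s\cdot\nabla=\partial_s$ and $|\nabla s|_x=1$. Fix a small $\delta>0$, and then $0<\epsilon\le\min(\delta,1)$ so small that
\[
Z'=\{\delta\le s\le R+\delta,\ |\omega|\le\epsilon\}
\]
misses $K$. For small $\tau>0$ put $\lambda=R/(2\tau)$ and $t_0=\delta/\lambda$. On $[t_0,\tau]\times Z'$ define
\[
\chi=\big(\epsilon^2-(s-2\lambda t)^2-|\omega|^2\big)_+,\qquad E=e^{\lambda^2t-\lambda s}.
\]
Then $\chi$ vanishes on $\partial Z'$, and
\begin{align*}
E^{-1}\mathcal H(E\chi^3)={}&(\partial_t+2\lambda a\nabla s\cdot\nabla)\chi^3-a:\nabla^2\chi^3-b\cdot\nabla\chi^3\\
&+\big[\lambda^2(1-a\nabla s\cdot\nabla s)+O(\lambda)\big]\chi^3 .
\end{align*}
We have $(\partial_t+2\lambda\partial_s)\chi^3=0$, and $\lambda|a-A_0|\le C$ by \eqref{eq:small}. Where $\chi>0$, the derivatives $\nabla\chi$ and $\nabla^2\chi$ are bounded and $|\nabla\chi|^2\ge c(\epsilon^2-\chi)$. Hence, with constants independent of $\tau$,
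\[
E^{-1}\mathcal H(E\chi^3)\le-c\chi(\epsilon^2-\chi)+C\chi^2+C\lambda\chi^3\le C_1\lambda\chi^3,
\]
where the last step is Young's inequality. So $V=e^{-C_1\lambda t}E\chi^3$ is a subsolution.

At time $t_0$, $V$ is supported in $\{\delta\le s\le3\delta\}$ and $V\le1$. The integral of $u_0$ over the ball of radius $\delta$ about $y$ is positive. Thus \eqref{eq:gauss} gives $u(t_0,\cdot)\ge c_\delta e^{-C_2\delta\lambda}$ on this support, with $C_2$ independent of $\delta$. By comparison,
\[
u(\tau,x)\ge c_\delta e^{-C_2\delta\lambda}V(\tau,x)
=c_\delta\,\epsilon^6e^{-C_1R/2}\exp\Big(-\frac{R^2+2C_2\delta R}{4\tau}\Big).
\]
Let $\tau\to0$ and then $\delta\to0$.
\end{proof}

\subsection{Relations satisfied by the solution}

Two laws with a common solution give a relation without time derivatives. We study relations of the form
\begin{equation}\label{eq:rel}
\sum_{|\nu|\le m}\partial^\nu\big[G_\nu(x,u(t,x))\big]=0,
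\end{equation}
where the $G_\nu$ are analytic on $D\times I$ and $G_\nu(x,0)=0$. Suppose that they are not all zero. There is then a unique $n\ge1$ such that
\[
G_\nu(x,v)=g_\nu(x)v^n+O(v^{n+1})
\]
for all $\nu$, with some $g_\nu\not\equiv0$. Let $m_0$ be the largest $|\nu|$ for which $g_\nu\not\equiv0$. The \emph{leading symbol} of the relation is
\[
p(x,\eta)=\sum_{|\nu|=m_0}g_\nu(x)\eta^\nu .
\]
It is analytic, periodic in $x$, and not identically zero.

\begin{lemma}\label{lem:symbol}
If \eqref{eq:rel} holds on a nonempty open subset of $(0,T)\times D$, then $p(x,\nabla S(x))=0$ for almost every $x\in\R^d\setminus K_0$.
\end{lemma}

\begin{proof}
By analyticity, \eqref{eq:rel} holds on all of $(0,T)\times D$. Let $S$ be differentiable at $x_*\notin K_0$. Let $\gamma:[0,R]\to\R^d$ be a shortest unit-speed geodesic from $K_0$ to $x_*$, with covector $\eta(s)$. The function $s\mapsto p(\gamma(s),\eta(s))$ is analytic, and $\eta(R)=\nabla S(x_*)$. It therefore suffices to show that this function vanishes for small $s>0$.

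Fix a small $s$ and put $z=\gamma(s)$. Since $K_0$ is isolated in $K$, we have $0<S=\rho(\cdot,K)<\rho_0$ near $z$. The function $\ell=2s-\rho(\cdot,\gamma(2s))$ is smooth and positive near $z$. The triangle inequality gives $\ell\le S$, with equality at $z$, and $\nabla\ell(z)=\eta(s)$. Define
\[
\psi(x)=\tfrac14\ell(x)^2-|x-z|^2 .
\]
On a small closed ball $B$ about $z$,
\begin{equation}\label{eq:touch}
\psi\le\tfrac14S^2-|x-z|^2,\qquad \psi(z)=\tfrac14S(z)^2,\qquad\nabla\psi(z)=\tfrac s2\eta(s).
\end{equation}
Suppose that $p(z,\eta(s))\ne0$. Shrink $B$ so that $p(x,-\nabla\psi(x))$ has no zero in $B$. Choose a smooth $\zeta\ge0$, supported in the interior of $B$ and equal to $1$ on a ball $B'$ of radius $\epsilon$ about $z$.

Test \eqref{eq:rel} at time $t$ against $(t/n)^{m_0}\zeta e^{n\psi/t}$, and move all derivatives to the test function. With $d\mu_t=u^ne^{n\psi/t}dx$, we obtain
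\begin{equation}\label{eq:tested}
\int_B\zeta\,p(x,-\nabla\psi)\,d\mu_t
=O\Big(t+t^{m_0-m}\sup_Bu(t,\cdot)\Big)\mu_t(B)=O(t)\,\mu_t(B).
\end{equation}
Here the term $t$ comes from the lower-order derivatives acting on the test function, the other term comes from the remainders $O(u^{n+1})$, and the last step uses \eqref{eq:small}.

By \eqref{eq:upper} and \eqref{eq:touch}, $\mu_t(B\setminus B')\le e^{-n\epsilon^2/(2t)}$ for small $t$. By the second part of Lemma \ref{lem:var}, $t\log u+\psi$ converges pointwise near $z$ to a limit greater than $-\epsilon^2/4$. Fatou's lemma gives $e^{n\epsilon^2/(4t)}\mu_t(B')\to\infty$. Hence $\mu_t(B')/\mu_t(B)\to1$. The integrand on the left of \eqref{eq:tested} has one sign and is bounded away from zero on $B'$. This contradicts \eqref{eq:tested} as $t\to0$.
\end{proof}

The asymptotics of $u$ were used only near the spot. The conclusion holds on all of $\R^d\setminus K_0$, including along geodesics that cross many cells. Since $p$ is periodic, it follows that for almost every $x$,
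\begin{equation}\label{eq:allk}
p\big(x,\nabla S(x-k)\big)=0\quad\text{for all }k\in\Z^d\text{ with }x-k\notin K_0 .
\end{equation}

\subsection{Directions of arrival}

We now show that the covectors in \eqref{eq:allk} are too numerous for $p$ to vanish on all of them. The first lemma treats symbols of degree one, in any dimension and for any spot.

\begin{lemma}\label{lem:degree}
If $X$ is a periodic analytic vector field and $X\cdot\nabla S=0$ almost everywhere outside $K_0$, then $X\equiv0$.
\end{lemma}

\begin{proof}
On $K_0=\{S=0\}$ we have $\nabla S=0$ almost everywhere. Choose $R>\max_{[0,1]^d}S$ and put $\chi=(R-S)_+$. This function is Lipschitz, has compact support, and is positive on $[0,1]^d$. Because $X$ is periodic, $X\cdot\nabla\chi(\cdot-k)=0$ almost everywhere for every $k\in\Z^d$. Define
\[
H(x)=\frac{\sum_{k\in\Z^d}k\,\chi(x-k)}{\sum_{k\in\Z^d}\chi(x-k)} .
\]
The sums are locally finite and the denominator is positive. So $H:\R^d\to\R^d$ is locally Lipschitz, and its Jacobian matrix satisfies $H'X=0$ almost everywhere.

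For $j\in\Z^d$ we have $H(x+j)=H(x)+j$, so $H(x)-x$ is bounded. For each $y$, Brouwer's theorem gives a fixed point of $x\mapsto y+x-H(x)$. Thus $H$ is onto. By the area formula, $\det H'\ne0$ on a set of positive measure. The field $X$ vanishes almost everywhere on this set, and hence identically.
\end{proof}

\begin{lemma}\label{lem:plane}
Suppose that $d\le2$ or that $A_0$ is constant. For almost every $x$, no nonzero homogeneous polynomial vanishes at all the covectors $\nabla S(x-k)$ with $k\in\Z^d$ and $x-k\notin K_0$. This also holds if $A_0$ is only smooth.
\end{lemma}

\begin{proof}
Take $x$ such that $S$ is differentiable at all these points $x-k$. The case $d=1$ is immediate.

Let $d=2$. For large $R$, at least $cR^2$ of the indices $k$ satisfy $S(x-k)\le R$. If such an index has $\nabla S(x-k)=\eta$, then $K_0+k$ meets the geodesic of length $R$ that ends at $x$ with covector $\eta$. This geodesic meets at most $CR$ translates of $K_0$. So there are infinitely many distinct unit covectors $\nabla S(x-k)$. A nonzero homogeneous polynomial in two variables vanishes on only finitely many lines.

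If $A_0$ is constant, then $\nabla S(x-k)$ is a positive multiple of $A_0^{-1}(x-k-y_k)$ for some $y_k\in K_0$. Since $K_0$ is bounded, these directions are dense in the sphere.
\end{proof}

\begin{lemma}\label{lem:corner}
Suppose that $K_0$ has a corner. If $p(x,\eta)$ is a quadratic form in $\eta$ with analytic coefficients on $\R^d$, and $p(x,\nabla S)=0$ almost everywhere outside $K_0$, then $p\equiv0$.
\end{lemma}

\begin{proof}
Translate the corner to $0$. For $\Lambda\subset\{1,\dots,d\}$ with one or two elements, let
\[
\Sigma_\Lambda=\{x:q_i\cdot x=0\text{ for }i\in\Lambda\},\qquad\phi_\Lambda=\tfrac12\rho(\cdot,\Sigma_\Lambda)^2 .
\]
The functions $\phi_\Lambda$ are analytic in a ball $B$ about $0$.

Take $y\in\Sigma_\Lambda$ near $0$ with $q_i\cdot y<0$ for $i\notin\Lambda$, and take $\theta=\sum_{i\in\Lambda}c_iq_i$ with small $c_i>0$. Near $0$, the half-space $\{\theta\cdot x\le0\}$ contains both $K_0$ and $\Sigma_\Lambda$. The geodesic leaving $y$ with covector $\theta$ is normal to the boundary of this half-space. So $y$ is a point of $K_0$, and also of $\Sigma_\Lambda$, nearest to $\exp_y(A_0(y)\theta)$. These endpoints fill an open subset of $B\setminus K_0$, on which $S^2/2=\phi_\Lambda$. By analyticity, $p(x,\nabla\phi_\Lambda(x))=0$ throughout $B$.

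Let $N_\Lambda$ be the inverse of the matrix $(q_i^\top A_0(0)q_j)_{i,j\in\Lambda}$. As $\epsilon\to0$,
\[
\epsilon^{-1}\nabla\phi_\Lambda(\epsilon w)\longrightarrow\sum_{i\in\Lambda}\Big(\sum_{j\in\Lambda}(N_\Lambda)_{ij}\,q_j\cdot w\Big)q_i .
\]
Choose $w$ so that all the coefficients in parentheses are nonzero. A quadratic form vanishing at all these limits is zero. Indeed, in the basis $(q_i)$, the one-element sets give its diagonal entries and the two-element sets give the others. This property is the nonvanishing of a determinant, so it persists for the covectors $\nabla\phi_\Lambda(x)$ when $x$ is near $\epsilon w$ and $\epsilon$ is small. Thus $p(x,\cdot)=0$ on an open set, and $p\equiv0$.
\end{proof}

\subsection{Advection-diffusion-reaction equation}

\begin{definition}
A list $\mathcal P$ of differential operators is \emph{admissible} if it is one of the following:
\begin{itemize}
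\item[(a)] $1,\partial_1,\dots,\partial_d,\Delta$;
\item[(b)] all $\partial^\nu$ with $|\nu|\le m$, for any $m$, provided that $d\le2$ or $A_0$ is constant;
\item[(c)] all $\partial^\nu$ with $|\nu|\le2$, provided that $K_0$ has a corner.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:norel}
Let $\mathcal P$ be admissible. For $P\in\mathcal P$, let $G_P$ be analytic on $D\times I$ with $G_P(x,0)=0$. If $\sum_{P\in\mathcal P}P[G_P(x,u)]=0$ on a nonempty open subset of $(0,T)\times D$, then every $G_P$ vanishes identically.
\end{lemma}

\begin{proof}
Otherwise the relation has a leading symbol $p\not\equiv0$, and Lemma \ref{lem:symbol} applies. In case (a), $p$ has one of the forms $g(x)$, $X(x)\cdot\eta$, or $g(x)|\eta|^2$. The first and third are impossible because $\nabla S\ne0$ almost everywhere outside $K_0$. The second is impossible by Lemma \ref{lem:degree}. In case (b), \eqref{eq:allk} contradicts Lemma \ref{lem:plane}. In case (c), symbols of degree at most one are excluded as in (a), and those of degree two are excluded by Lemma \ref{lem:corner}.
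\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $(f,A,r)$ and $(\tilde f,\tilde A,\tilde r)$ be analytic periodic laws as in Section \ref{sec:setup}. Let $u$ be a solution for the first law whose initial state is a localized release. Suppose that $u$ also satisfies the equation of the second law on some nonempty open subset of $(0,T)\times D$. Assume one of the following:
\begin{itemize}
\item[(a)] $\tilde A-A$ is everywhere a multiple of the identity, as when both diffusivities are scalar;
\item[(b)] $d\le2$, or $A(\cdot,0)$ is constant;
\item[(c)] the release has a spot with a corner.
\end{itemize}
Then $\tilde f=f$, $\tilde A=A$ and $\tilde r=r$ on $D\times I$.
\end{theorem}

\begin{proof}
Define
\[
Q(x,v)=\int_0^v(\tilde A-A)(x,w)\,dw,\qquad Y_i=\tilde f_i-f_i+\sum_j\partial_{x_j}Q_{ij}.
\]
Subtracting the two equations gives
\[
\sum_{i,j}\partial_i\partial_j\big[Q_{ij}(x,u)\big]-\sum_i\partial_i\big[Y_i(x,u)\big]+(\tilde r-r)(x,u)=0
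\]
on the open set. The functions $Q$, $Y$ and $\tilde r-r$ are analytic and vanish at $v=0$. The matrix $Q$ is symmetric, and in case (a) it is scalar. Lemma \ref{lem:norel}, with the corresponding list, gives $Q=0$, $Y=0$ and $\tilde r=r$. Hence $\tilde A=A$ and $\tilde f=f$.
\end{proof}

No assumption is made on the initial state of a solution for the second law. For \eqref{eq:cwx} with $F$ also unknown, the theorem determines $\kappa$ and the product $\alpha(x)F(v)$.

\subsection{Finite dictionaries and non-analytic competitors}

Let $\mathcal P$ be admissible, and let $h_1,\dots,h_J$ be linearly independent analytic functions on $I$ that vanish at $0$. Let $\Theta(t,x)$ be the column vector with the $M_0=J|\mathcal P|$ entries $P[h_j(u)](t,x)$. For $\mathbf t=(t_1,\dots,t_{M_0})$, put
\[
W(\mathbf t,x)=\det\big[\Theta(t_1,x),\dots,\Theta(t_{M_0},x)\big].
\]

\begin{theorem}\label{thm:rank}
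For an analytic periodic law and a localized release, the analytic function $W$ does not vanish identically on $(0,T)^{M_0}\times D$. In particular, for almost every $\mathbf t$, the zero set of $W(\mathbf t,\cdot)$ has measure zero.
\end{theorem}

\begin{proof}
Suppose that $W\equiv0$. Let $q<M_0$ be the largest dimension of $\operatorname{span}_t\Theta(t,x)$ over $x\in D$. Choose $q$ times and $q$ rows whose minor is not identically zero in $x$. Adjoin one further row and the column $\Theta(t,x)$. The resulting determinant vanishes for all $(t,x)$. Expanding it along the last column gives analytic periodic functions $c_{P,j}$, not all zero, with
\[
\sum_{P,j}c_{P,j}(x)\,P[h_j(u)]=0\quad\text{on }(0,T)\times D.
\]
For each admissible list, the Leibniz rule writes $c\,P[w]$ as $P[cw]$ plus terms $P'[c'w]$, where $P'\in\mathcal P$ has lower order and $c'$ is analytic. We thus obtain a relation as in Lemma \ref{lem:norel}. Take $P$ of highest order such that some $c_{P,j}\not\equiv0$. Then $G_P=\sum_jc_{P,j}(x)h_j(v)$, which is not zero because the $h_j$ are independent. This contradicts Lemma \ref{lem:norel}.
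\end{proof}

For \eqref{eq:cwx} we use list (a). We take $h_1(v)=v$ alone if $F(v)=c_Fv$ is linear, and $h_1(v)=v$, $h_2=F$ otherwise. Thus $M_0\le2d+4$. A perturbation $(\beta,\xi)$ of $(\alpha,\kappa)$ produces the residual
\begin{equation}\label{eq:res}
\nabla\cdot(\beta F(u)-\xi\nabla u)=(\nabla\cdot\beta)F(u)+\beta\cdot\nabla F(u)-\nabla\xi\cdot\nabla u-\xi\Delta u .
\end{equation}
This is a linear combination of the entries of $\Theta$. Its coefficients include $-\xi$, together with the components of $\beta$ if $F$ is nonlinear, or of $c_F\beta-\nabla\xi$ if $F$ is linear.

\begin{theorem}\label{thm:rough}
Let $u$ solve \eqref{eq:cwx} on $D$, with analytic $\alpha,\kappa,F$ as in Section \ref{sec:setup} and a localized release. Let $\Omega\subset D$ be open and let $0\le T_1<T_2\le T$. Suppose that $u$ also satisfies \eqref{eq:cwx} in distributions on $(T_1,T_2)\times\Omega$, with the same $F$ and with coefficients $\tilde\alpha,\tilde\kappa\in L^1_{\rm loc}(\Omega)$. Then $\tilde\alpha=\alpha$ and $\tilde\kappa=\kappa$ almost everywhere in $\Omega$.
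\end{theorem}

\begin{proof}
Put $\beta=\tilde\alpha-\alpha$ and $\xi=\tilde\kappa-\kappa$. The distribution \eqref{eq:res} on $\Omega$ is continuous in $t$, so it vanishes for every $t\in(T_1,T_2)$. Choose $\mathbf t\in(T_1,T_2)^{M_0}$ with $W(\mathbf t,\cdot)\not\equiv0$. On the open set where $W(\mathbf t,\cdot)\ne0$, the matrix defining $W$ has a smooth inverse. So all the coefficients in \eqref{eq:res} vanish there as distributions. This gives $\xi=0$ and then $\beta=0$, on an open subset of $\Omega$ of full measure.
\end{proof}

\subsection{Linear equation with smooth coefficients}\label{sec:smooth}

For a linear equation and a point release, propagation of singularities can replace analytic continuation along geodesics. We use the transmutation formula of Kannai \cite{Kannai}.

\begin{theorem}\label{thm:smooth}
Let $Lw=\nabla\cdot(A_0\nabla w-\alpha w)+cw$ have real coefficients in $C^\infty(D)$, with $A_0$ symmetric positive definite. Suppose that $d\le2$ or that $A_0$ is constant. Let $u(t)=e^{tL}\delta_y$ for some $y\in D$. If $\tilde L$ is a differential operator in $x$ with smooth time-independent coefficients on an open set $\Omega$, and $u_t=\tilde Lu$ on $(T_1,T_2)\times\Omega$ with $0\le T_1<T_2$, then $\tilde L=L$ on $\Omega$.
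\end{theorem}

\begin{proof}
Put $\mathcal M=\tilde L-L$. Let $w$ solve $w_{ss}=Lw$ with $w(0)=\delta_y$ and $w_s(0)=0$. It is even in $s$. By the energy estimate, it grows at most exponentially in a Sobolev space of negative order. Integration by parts and uniqueness for the heat flow give
\[
u(t)=(4\pi t)^{-1/2}\int_\R e^{-s^2/(4t)}w(s)\,ds .
\]
For $\varphi\in C_c^\infty(\Omega)$, let $h(s)=\langle\mathcal Mw(s),\varphi\rangle$. The Laplace transform of $h(\sqrt\sigma)/\sqrt\sigma$ vanishes on an interval, so $h=0$. Hence $\mathcal Mw=0$ on $\R\times\Omega$.

The wave front set of $\delta_y$ contains $(y,\eta)$ for every $\eta\ne0$. By the restriction theorem, that of $w$ contains a point $(0,y,\tau,\eta)$ with $\tau^2=|\eta|_y^2$. It then contains the whole bicharacteristic through this point \cite[Theorems 8.2.4 and 26.1.1]{Hor}. If $\mathcal M\ne0$, its principal symbol $p\not\equiv0$ vanishes on the wave front set of $w$ over $\R\times\Omega$ \cite[Theorem 8.3.1]{Hor}. So $p$ vanishes, over $\Omega$, along every geodesic from $y$. This is \eqref{eq:allk} with $K_0$ a lift of $\{y\}$, and it contradicts Lemma \ref{lem:plane}.
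\end{proof}

\section{Numerical Methods}\label{sec:methods}

We now analyze the Galerkin algorithm of \cite{CWX} for \eqref{eq:cwx}, with $F$ known and $u$ observed on all of $D$. We use a Fourier basis, so that no boundary terms appear, and we assume that spatial integrals are computed exactly. All norms without a subscript are $L^2(D)$ norms.

\subsection{Galerkin formulation}

Let $V_N$ be the space of real trigonometric polynomials of degree at most $N$ in each variable. The trial space is $V_N$ and the test space is $V_{2N}$. Let $\Pi$ be the orthogonal projection onto $V_{2N}$.

At times $t_1,\dots,t_M$ we are given data $y_m$ and $z_m$ such that
\[
\|y_m-u(t_m)\|\le\delta,\qquad\|z_m-u_t(t_m)\|\le\delta .
\]
The $y_m$ take values in a fixed compact interval of $I$ containing the range of $u$, which can be arranged by truncation. Define
\[
\mathcal E_w(\beta,\xi)=\nabla\cdot(\beta F(w))-\Delta(\xi w)+\nabla\cdot(w\nabla\xi).
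\]
For $w=u(t)$ this is the residual \eqref{eq:res}. Its projection by $\Pi$ involves no derivatives of $w$. The algorithm solves
\begin{equation}\label{eq:ls}
\min_{(\alpha_N,\kappa_N)\in V_N^{d+1}}\ \sum_{m=1}^M\big\|\Pi\big(z_m+\mathcal E_{y_m}(\alpha_N,\kappa_N)\big)\big\|^2 .
\end{equation}

\subsection{Convergence}

\begin{theorem}\label{thm:galerkin}
Let $u$ solve \eqref{eq:cwx} on $D$, with analytic $\alpha,\kappa,F$ as in Section \ref{sec:setup} and a localized release. Let $M\ge2d+4$ times be drawn independently from a probability density on $(0,T)$. Almost surely there are constants $C,q,\sigma,N_0>0$, depending on the equation, the solution and the times, with the following property. If $N\ge N_0$ and $CN^q\delta\le1$, then \eqref{eq:ls} has a unique minimizer, and
\[
\|\alpha_N-\alpha\|+\|\kappa_N-\kappa\|\le CN^q\big(e^{-\sigma N}+\delta\big).
\]
For small $\delta>0$, the choice $N=\lceil\sigma^{-1}|\log\delta|\rceil$ gives an error $O(\delta|\log\delta|^q)$.
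\end{theorem}

\begin{proof}
By Theorem \ref{thm:rank}, $W(x)=W(t_1,\dots,t_{M_0},x)$ is almost surely not identically zero. Locally, after a rotation, the Weierstrass preparation theorem writes $W$ as a nonvanishing factor times a monic polynomial in one variable. By compactness there is $\mu>0$ such that
\[
|\{x\in D:|W(x)|<\epsilon\}|\le C\epsilon^\mu\quad\text{for all }\epsilon>0.
\]
Every $\varphi\in V_N$ satisfies $\|\varphi\|_\infty^2\le(2N+1)^d\|\varphi\|^2$. For $\epsilon=cN^{-d/\mu}$ with $c$ small, the sublevel set therefore carries at most half of $\|\varphi\|^2$. Hence
\begin{equation}\label{eq:remez}
\|\varphi\|\le CN^{d/\mu}\|W\varphi\|,\qquad\varphi\in V_N .
\end{equation}

Let $\Gamma=(\beta,\xi)\in V_N^{d+1}$ and $R_m=\mathcal E_{u(t_m)}\Gamma$. Each coefficient $\varphi$ in \eqref{eq:res} belongs to $V_N$, and Cramer's rule gives $|W\varphi|\le C\sum_m|R_m|$ pointwise. By \eqref{eq:remez} and Bernstein's inequality $\|\nabla\xi\|\le CN\|\xi\|$,
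\[
\|\Gamma\|\le CN^{q_1}\sum_m\|R_m\|,\qquad q_1=1+d/\mu .
\]
The entries of $\Theta(t_m,\cdot)$ are analytic, so they are uniformly within $Ce^{-2\sigma N}$ of $V_N$ for some $\sigma>0$. Products of two elements of $V_N$ lie in $V_{2N}$. Thus $\|R_m-\Pi R_m\|\le Ce^{-\sigma N}\|\Gamma\|$. Since $F$ is Lipschitz on the range of the data, we also have
\begin{equation}\label{eq:noise}
\|\Pi(\mathcal E_{y_m}-\mathcal E_{u(t_m)})\Gamma\|\le CN^2\delta\|\Gamma\|_\infty\le CN^{2+d/2}\delta\|\Gamma\| .
\end{equation}
Put $q=q_1+2+d/2$. If $N$ is large and $N^q\delta$ is small, both errors can be absorbed, and
\begin{equation}\label{eq:coercive}
\|\Gamma\|\le CN^{q_1}\Big(\sum_m\|\Pi\mathcal E_{y_m}\Gamma\|^2\Big)^{1/2}.
\end{equation}
So \eqref{eq:ls} has a unique minimizer $\Gamma_N$.

Let $\Gamma_N^*$ be the Fourier truncation of $(\alpha,\kappa)$ to $V_N^{d+1}$. After decreasing $\sigma$, its error in $C^1$ is at most $Ce^{-\sigma N}$. By the equation and the first inequality in \eqref{eq:noise}, the square root of the objective at $\Gamma_N^*$ is at most $C(e^{-\sigma N}+N^2\delta)$. The same bound holds at $\Gamma_N$ by minimality. Applying \eqref{eq:coercive} to $\Gamma_N-\Gamma_N^*$ gives the error estimate.
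\end{proof}

In particular, the normal matrix of the least-squares problem, whose invertibility is a hypothesis in \cite{CWX}, is invertible here. The bound predicts exponential decay of the error down to a level set by the data error, as was observed there with a Legendre basis.

\section{Examples}\label{sec:examples}

The first three examples use \eqref{eq:cwx} with $F(u)=u$.

\subsection{Example 1: A release that wraps around the cell}
Let $d\ge2$ and $\kappa=1$. Let $u=w(t,x_1)$, where $w$ solves the periodic heat equation with nonnegative initial data supported in a short interval. Then $u$ solves \eqref{eq:cwx} with $\alpha=(0,c,0,\dots,0)$ for every $c$. So it is not enough that $u_0$ vanish on an open set.

\subsection{Example 2: A non-periodic domain}
Let $d\ge2$ and $\kappa=1$. Consider $\R^d$, or a ball with homogeneous Dirichlet or Neumann conditions. The heat flow of a radial, compactly supported bump solves \eqref{eq:cwx} with $\alpha=c(-x_2,x_1,0,\dots,0)$ for every $c$. So Theorem \ref{thm:main}(a) fails on these domains.

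\subsection{Example 3: A positive initial state}
Every positive analytic $u_0$ on $D$, for instance a periodized Gaussian, is a steady state for $\alpha=\kappa\nabla\log u_0$ and any analytic $\kappa>0$. Thus no such state identifies all analytic media, whereas every localized release does.

\subsection{Example 4: Laws that are smooth but not analytic}
Let $u$ solve the heat equation on $D$ with a localized release, and let $B$ be a small ball whose closure misses $K$. The Gaussian kernel shows that $u_t>0$ on $(0,t_1]\times B$ for some $t_1>0$. Also $u\ge c>0$ on $[t_1,T)\times B$. Hence $(t,x)\mapsto(x,u(t,x))$ is a diffeomorphism from $\{(t,x):x\in B,\ u<c\}$ onto $B\times(0,c)$.

For any nonnegative $\xi\in C_c^\infty(B\times(0,c))$, we can therefore define $r\in C_c^\infty(B\times(0,c))$ by
\[
r(x,u)=-\nabla\cdot\big(\xi(x,u)\nabla u\big).
\]
Then $u$ solves \eqref{eq:law} with $f=0$, scalar diffusivity $1+\xi$ and reaction $r$. So Theorem \ref{thm:main} fails for smooth laws, even at states that the solution visits. Some restriction on the dependence on $u$, such as analyticity or a finite dictionary, is necessary.

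\section{Conclusion}\label{sec:conclusions}

We have shown that one nonnegative localized release determines an analytic periodic advection-diffusion-reaction law with scalar diffusivity and zero background state, in every dimension and without genericity assumptions. In this setting, the result answers the multi-dimensional uniqueness question of \cite{CWX}, includes nonlinear fluxes, and yields convergence of the Galerkin algorithm.

Some questions remain open. For $d\ge3$, we do not know whether a spot without a corner always determines a variable diffusion tensor. We also do not know whether analyticity in $x$ can be removed beyond the cases of Theorem \ref{thm:smooth}. Finally, we prove stability only for the recovery of $\alpha$ and $\kappa$ from data on the whole cell. Theorem \ref{thm:main} uses analytic continuation and is a statement of uniqueness only.

\end{document}
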